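# Minimax Rates for the Generalized Correlation in State-Varying Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how precisely a change in the factor structure between two states can be measured. In the model of Pelger and Xiong (2022), the change is $D=r-\rho$, where $\rho$ is the generalized correlation of two $r$-dimensional loading spaces. We assume strong factors, Lipschitz loadings, a regularly distributed state and serially independent errors. For a scalar state and $\sqrt T\le N\le T^2$, the local minimax error has the exact order
$$\sqrt D\,(NT)^{-1/3}+(NT^2)^{-1/3}\log^{2/3}\big(3+D(NT^2)^{1/3}\big).$$
An estimator that combines many bandwidths attains this rate without knowing $D$. No fixed number of linear smoothers does. In a one-factor model with an observed factor, every function of $K$ smoothers has worst-case error at least of order $(NT^2)^{-K/(3K+1)}D^{1/(3K+1)}$ for $(NT^2)^{-1/3}\le D\le1/4$. We also obtain the minimax rate for multivariate states and, with at least two factors, for all large $N$ and $T$. The results yield rate-optimal confidence sets and tests.

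## 1 Introduction

The exposure of assets to latent factors can depend on economic conditions. Pelger and Xiong (2022), henceforth PX, model the loadings of $N$ series as functions of an observed state and estimate them by kernel-weighted principal component analysis (PCA). They compare two states through the generalized correlation $\rho$, which equals the number of factors $r$ exactly when the two loading spaces coincide. Their test uses one bandwidth $h$, requires $NTh^3\to0$ and scales $\hat\rho-r$ by $\sqrt{NTh}$. This leaves open how small a change can be detected, and how well its size can be measured once it is detected.

This paper answers both questions with matching upper and lower bounds. We describe the results here for Lipschitz loadings, a scalar state and $\sqrt T\le N\le T^2$, a range that contains all panels covered by the test of PX. Our upper bounds require serially independent errors. Our minimax lower bound holds already for i.i.d. Gaussian errors, and hence in any larger model.

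First, the smallest detectable value of $D=r-\rho$ is of order $(NT^2)^{-1/3}$. This is smaller than the scale $(NTh)^{-1/2}$ of PX by a factor of more than $T^{1/3}$, and no test can improve on it.

Second, we find the optimal error for every size of the change. It has an unusual form. Between the detection boundary and $D=T^{-2/3}$, the error grows only like the power $2/3$ of a logarithm. In this range the two loading spaces are closer to each other than to their kernel estimates. Still, their distance can be estimated with vanishing relative error as soon as $D(NT^2)^{1/3}\to\infty$. The logarithm is necessary.

Third, tuning the kernel cannot deliver this precision. We prove a lower bound for every function of $K$ linear smoothers in a one-factor model. At $D=T^{-2/3}$, such estimators exceed the scale $(NT^2)^{-1/3}$ by a factor $N^{1/(9K+3)}$, whereas the optimal estimator exceeds it by $\log^{2/3}N$. The bound for $K=1$ also holds for the statistic of PX with the uniform kernel, with or without its bias correction.

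Our paper complements the literature on tests for equal factor spaces. Su and Wang (2017) test for constant loadings, Andreou et al. (2019) test for unit canonical correlations, and Silin and Fan (2020), Liao and Todorov (2024) and Düker and Pipiras (2024) compare eigenspaces or loading spaces. These papers calibrate tests of equality. We study the minimax error for the distance itself when smoothing bias is present. The closest rate result is that of Berger and Holzmann (2024). They show that a Lipschitz covariance kernel can be estimated uniformly from $N$ curves on $T$ common points at the optimal rate $T^{-1}+(\log(NT)/(NT))^{1/3}+N^{-1/2}$. This is the analogue of our problem at fixed $D$, and one bandwidth suffices there. To our knowledge, the local rate, its logarithm and the bound for $K$ smoothers are new.

We use several known ideas. The telescoping sum in our estimator is the sparse-grid combination formula of Smolyak (1963) and Griebel, Schneider and Zenger (1992). Related truncations appear in the higher-order estimators of Robins et al. (2008). Projecting the panel on independent weights follows Fan and Liao (2022). The lower bounds use random-sign priors (Ingster and Suslina, 2003) and a comparison of Gaussian experiments (Hansen and Torgersen, 1974). The new construction hides the change in the correlation between coarse and fine features of the loading functions.

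## 2 Model Overview

### 2.1 Setup

We observe $(X_t,S_t)$ for $t=1,\dots,T$, where
$$X_t=\Lambda(S_t)F_t+e_t\in\mathbb R^N .$$
The factors $F_t\in\mathbb R^r$ are latent, and $\Lambda(s)$ has rows $\Lambda_i(s)^\top$. The state takes values in a metric space, whose distance we write as $|s-s'|$. We fix two states and choose units so that $|s_1-s_2|=1$.

Let $P_l$ be the orthogonal projection on the column space of $\Lambda(s_l)$. The generalized correlation of PX is $\rho=\operatorname{tr}(P_1P_2)$, and our target is
$$D=r-\rho=\tfrac12\|P_1-P_2\|^2 .$$
Here $\|\cdot\|$ is the Frobenius norm, and $\|\cdot\|_{op}$ denotes the operator norm.

We assume that about $Th^p$ observed states lie within distance $h$ of $s_l$, where $p\ge1$. The model of PX has $p=1$. Loadings that are Hölder of order $\beta\le1$ in a $k$-dimensional state correspond to the metric $\|s-s'\|^\beta$ and to $p=k/\beta$. Define
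$$\delta=(NT)^{-\frac1{p+2}}+T^{-\frac1p}+N^{-1},\qquad \nu=(NT^2)^{-\frac1{2p+4}},\qquad \gamma=\frac{p+1}{p+2}.$$
The minimax rate will be
$$\psi(D)=\delta\sqrt D+\delta^2+\nu^2\log^\gamma(3+D/\nu^2).\tag{1}$$

### 2.2 Estimation Problem

We first give the intuition for $p=1$. After a common normalization of the loadings, $D$ behaves like $\|\Theta\|^2$, where $\Theta$ is the difference between the two loading matrices. Consider the inner product of two independent estimates of $\Theta$ with bandwidths $h,h'\ge\delta$. Its error has a linear part of order $\sqrt D(h+h')$ and a quadratic part of order
$$hh'+\frac1{T\sqrt{Nhh'}}.$$
The linear part calls for the bandwidth $\delta$, and the quadratic part calls for $\nu$. One bandwidth cannot serve both purposes.

However, the quadratic part depends only on the product $hh'$. We therefore add and subtract inner products along the hyperbola $hh'\approx\nu^2$, so that all linear errors cancel except those at the smallest bandwidth. The number of terms produces the logarithm in (1).

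## 3 Estimation

The estimator uses $r$, $p$, the constant $M$ of Section 4 and a large constant $a$. Put $x_t=X_t/\sqrt N$. For a square matrix $G$, let $[G]_c$ be its symmetric part with all eigenvalues below $c$ raised to $c$.

**Blocks.** Let $h_j=2^ja\delta$ and $n_j=\lceil Th_j^p/(40M)\rceil$. For $l=1,2$ and $j=0,1,\dots$ with $h_j\le1/3$, select in turn five blocks, labeled $0,\dots,4$. Each consists of the first $n_j$ unused dates with $|S_t-s_l|\le h_j$. If this is impossible, set $\hat D=0$.

**Normalization.** Let $\hat U_l$ be an orthonormal basis of the leading $r$-dimensional eigenspace of $\sum x_tx_t^\top$, summed over block $0$ at state $s_l$ and level $j=0$. Rotate the two bases so that $\hat U_1^\top\hat U_2$ is diagonal and nonnegative. Set $W=\hat U_1+\hat U_2$.

**Loadings.** For the block $I$ with label $b\ge1$ at state $s_l$ and level $j$, let
$$\Psi=\frac1{n_j}\sum_{t\in I}x_tx_t^\top W,\qquad \hat B^b_{l,j}=\Psi\,[W^\top\Psi]_{1/(8M)}^{-1}.$$
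Write $\hat\Theta^b_j=\hat B^b_{2,j}-\hat B^b_{1,j}$.

**Combination.** For two lists of $K$ estimates, each ordered by increasing bandwidth, define
$$\mathcal Q(Y,Y')=\sum_{k=1}^KY_k^\top Y'_{K+1-k}-\sum_{k=2}^KY_k^\top Y'_{K+2-k}.\tag{2}$$
For an integer $L\ge0$, put $\nu_L=\nu(L+1)^{-1/(2p+4)}$. Let $j(L)$ be the smallest $j\ge0$ with $h_j\ge\nu_L$, and let $\bar L$ be the largest $L$ with $j(L)\ge L$. Blocks 1 and 2 choose the number of bandwidths:
$$\tilde Q=(\hat\Theta^1_{j(0)})^\top\hat\Theta^2_{j(0)},\qquad \hat L=\min\Big\{\bar L,\ \Big\lceil\log_4\Big(1+\frac{\|\tilde Q\|}{(\nu+\delta)^2}\Big)\Big\rceil\Big\}.$$
Let $\hat Q$ be (2) applied to $(\hat\Theta^3_j)$ and $(\hat\Theta^4_j)$ over the levels $|j-j(\hat L)|\le\hat L$. Finally, put $\hat G_l=[(\hat B^1_{l,0})^\top\hat B^2_{l,0}]_{1/4}$ and $\hat J=(\hat B^1_{1,0})^\top\hat\Theta^2_0$. The estimator is
$$\hat D=\operatorname{tr}\big\{\hat G_2^{-1}(\hat Q-\hat J^\top\hat G_1^{-1}\hat J)\big\}.\tag{3}$$

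## 4 Assumptions

Let $M\ge20r^2$ be a constant, and let $T_l(h)=\#\{t:|S_t-s_l|\le h\}$. We write $S$ and $F$ for the whole paths of the state and the factors.

**Assumption 1.** *State: For $l=1,2$ and $0<h\le1$, the mean and the variance of $T_l(h)$ are at most $MTh^p$. If $Th^p\ge1$, the mean is at least $Th^p/M$.*

For $p=1$ and large $M$, this covers a stationary scalar state whose density $\pi$ is bounded, and bounded away from zero near $s_1$ and $s_2$, if its lag-$k$ joint densities satisfy $\sum_k\sup|\pi_k(s,s')-\pi(s)\pi(s')|<\infty$.

**Assumption 2.** *Factors: For every nonempty set $I$ of dates,*
$$\mathbb E\Big[\big\||I|^{-1}\textstyle\sum_{t\in I}F_tF_t^\top-I_r\big\|^2\,\Big|\,S\Big]\le M/|I|.$$

This normalizes the conditional second moment and permits weak serial dependence.

**Assumption 3.** *Loadings: $\Lambda$ is deterministic. For all $i,s,s'$, we have $\|\Lambda_i(s)\|\le M$, $\|\Lambda_i(s)-\Lambda_i(s')\|\le M|s-s'|$ and $\Lambda(s)^\top\Lambda(s)/N\succeq I_r/M$.*

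**Assumption 4.** *Errors: Given $(S,F)$, the vectors $e_t$ are independent with mean zero, and $\mathbb E[(v^\top e_t)^4\mid S,F]\le M$ for every unit vector $v$.*

Assumption 4 excludes the serial correlation that PX allow. On the other hand, the error covariance may be unknown, dense and dependent on time and state, while the test of PX needs a known sparsity pattern.

For the lower bounds, fix any law of $S$ that satisfies Assumption 1. The *Gaussian submodel* $\mathcal G$ consists of the models in which:

- $\Lambda$ satisfies Assumption 3;
- $S$, $F$ and $e$ are independent;
- $F_t$ is i.i.d. $N(0,I_r)$ and $e_t$ is i.i.d. $N(0,\Sigma_e)$;
- the absolute row sums of $\Sigma_e-I_N$ are at most $1/2$.

These models satisfy Assumptions 1–4.

## 5 Asymptotic Results

All statements hold for $\min(N,T)\ge N_0$. The positive constants $a,c,C,N_0$ depend only on $(p,r,M)$, and on $\alpha$ and $K$ where these appear.

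**Theorem 1.** *Rate of the Estimated Generalized Correlation: For each $\alpha\in(0,1)$, there are $a$ and $C$ such that, under Assumptions 1–4,*
$$\mathbb P\big(|\hat D-D|\le C\psi(D)\big)\ge1-\alpha .$$

The bound involves the true value of $D$, which the estimator does not use. There is no restriction on the relative size of $N$ and $T$.

**Theorem 2.** *Lower Bound: Suppose that Assumption 1 holds, and that $r\ge2$ or $T\le N^{p+1}$. Let $0\le\Delta\le1/2$. Within $\mathcal G$, the two worst-case error probabilities of any test of*
$$D\le\Delta\qquad\text{against}\qquad \Delta+c\psi(\Delta)\le D\le\Delta+\psi(\Delta)$$
*sum to at least $1/2$. Consequently, every estimator $\tilde D$ satisfies*
$$\sup_{\mathcal G:\ D\le\Delta+\psi(\Delta)}\mathbb P\big(|\tilde D-D|\ge c\psi(\Delta)/2\big)\ge1/4 .$$

Since $\psi(\Delta+\psi(\Delta))\asymp\psi(\Delta)$, the two theorems match up to constants. When $T\le N^{p+1}$, the proof shows that the lower bound persists with observed factors and $\Sigma_e=I_N$. In that range, latent factors and an unknown error covariance do not affect the rate.

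We next ask what can be achieved with a fixed number of kernels. For $p=1$, define
$$R_K(\Delta)=\nu^2(\Delta/\nu^2)^{1/(3K+1)}.$$

**Theorem 3.** *Finitely Many Kernels: Let $p=r=1$, $K\ge1$ and $\nu^2\le\Delta\le1/4$.*

1. *Let $S_t$ be i.i.d. uniform on $[-1,2]$, with $s_1=0$ and $s_2=1$, and let $h\le1/4$ be deterministic. If $\tilde D$ is a function of $(X_t\mathbf 1\{|S_t-s_l|\le h\})_{t,l}$, then*
$$\sup_{\mathcal G:\ D\le\Delta}\mathbb P\big(|\tilde D-D|\ge cR_1(\Delta)\big)\ge1/4.$$

2. *Let $S$ and $F$ be fixed, known paths with $\sum_tF_t^2\mathbf 1\{|S_t-s_1|\le h\}\le MTh$ for all $h\le1/2$. Let the errors $e_{it}$ be i.i.d. $N(0,1)$. Let $\tilde D$ be a function of $K$ vectors $\sum_tw_{kt}X_t$ with arbitrary deterministic weights, and of all $X_t$ with $|S_t-s_1|\ge1/2$. Then, over the loadings that satisfy Assumption 3,*
$$\sup_{D\le\Delta}\mathbb P\big(|\tilde D-D|\ge cR_K(\Delta)\big)\ge1/4.$$

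3. *There is a choice of at most $K$ bandwidths for $\hat Q$, depending on $\Delta$, with the following property. Under Assumptions 1–4 and $D\le\Delta$, with probability at least $1-\alpha$,*
$$|\hat D-D|\le C\big(R_K(\Delta)+\delta\sqrt\Delta+\delta^2\big).$$

Part 1 covers kernel PCA with the uniform kernel, including any bias correction computed from the two windows. Part 2 concerns the oracle version of kernel PCA, in which the loadings are estimated by weighted regression on the true factor. It allows kernels of any shape and sign, and any nonlinear use of the resulting estimates. Part 3 shows that the combination formula reaches the same exponent with $K$ bandwidths. Because it splits the sample and estimates the factor, its estimator is not itself in the class of Part 2.

For $\sqrt T\le N\le T^2$ and $\Delta=T^{-2/3}$, we have $\psi(\Delta)\asymp\nu^2\log^{2/3}N$ and $R_K(\Delta)=\nu^2N^{1/(9K+3)}$. For example, if $N=T$, one smoother has error at least of order $T^{-11/12}$ and two have error at least of order $T^{-20/21}$. The minimax error is $T^{-1}\log^{2/3}T$.

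## 6 Generalized Correlation Test for a Relevant Change in Loadings

With $C$ from Theorem 1, let $\mathcal I=\{z\in[0,r]:|\hat D-z|\le C\psi(z)\}$. We reject $\mathcal H_0:\rho\ge r-\Delta$ when $\mathcal I$ does not meet $[0,\Delta]$. The hypothesis of PX is the case $\Delta=0$.

**Corollary 1.** *Under Assumptions 1–4, there is a constant $C'$ such that, with probability at least $1-\alpha$, the set $\mathcal I$ contains $D$ and has diameter at most $2C'\psi(D)$. The test has level $\alpha$, and power at least $1-\alpha$ when $D>\Delta+C'\psi(\Delta)$.*

Under the conditions of Theorem 2, this separation is optimal. In particular, the detection boundary for equal loading spaces is
$$\psi(0)\asymp(NT^2)^{-1/(p+2)}+T^{-2/p}+N^{-2}.$$

Two comments relate this to Theorem 5 of PX. First, their limiting variance comes from a first-order expansion of $\hat\rho$. Since $\rho\le r$ with equality under the null, the derivative of $\rho$ in the loadings vanishes there, and so does the first-order term. Andreou et al. (2019) treat the same degeneracy for canonical correlations. The scale $(NTh)^{-1/2}$ should therefore be read as a bound on the fluctuations. We make no claim about their studentized statistic.

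Second, a sharper expansion would not close the gap. The proof of Theorem 3.1 shows, in its setting, that observations within distance $h$ of the two states cannot detect changes of smaller order than $\min\{1,(\sqrt NTh)^{-1}\}$, whichever kernel is used. Under $NTh^3\to0$, the term $(\sqrt NTh)^{-1}$ exceeds $(NT^2)^{-1/3}$ by a factor of more than $N^{1/6}$.

## 7 Conclusion

With serially independent errors, the generalized correlation between two states can be estimated at the rate (1). This rate is optimal whenever $r\ge2$ or $T\le N^{p+1}$. For small changes, any fixed number of linear smoothers can lose a power of $N$, and combining a growing number of bandwidths removes this loss.

Our results concern rates, and the confidence sets depend on the constant $M$. We have not derived a limiting distribution, an upper bound under serial correlation, or a matching lower bound for one factor with $T>N^{p+1}$.

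## Appendix: Proofs of Asymptotic Results

Constants may change from line to line. Put $\omega=\nu+\delta$. The definitions give
$$h\ge\delta\ \Longrightarrow\ Th^p\ge1,\quad (NTh^p)^{-1/2}\le h,\quad N^{-1}\le h,\tag{A.1}$$
$$\nu/\delta\le N^{1/6},\qquad \nu^2/\delta\le T^{-1/(p+2)},\qquad \psi(z)\le C(\omega\sqrt z+\omega^2).\tag{A.2}$$

### A.1 Proof of the Upper Bound

Write $A(s)=\Lambda(s)/\sqrt N$, $A_l=A(s_l)$ and $\varepsilon_t=e_t/\sqrt N$. Given $(S,F)$, Assumption 4 implies, for any fixed $N\times r$ matrix $W$ with $\|W\|_{op}\le2$,
$$\operatorname{Cov}(\varepsilon_t)\preceq(\sqrt M/N)I_N,\qquad \mathbb E\|\varepsilon_t\|^4\le M,\qquad \mathbb E\|W^\top\varepsilon_t\|^4\le C/N^2.\tag{A.3}$$

**Lemma 1.** *If first $a$ and then $N_0$ are chosen large enough, the following hold with probability at least $1-\alpha/2$.*

1. *All blocks can be selected.*
2. *Every block $I$ satisfies $\||I|^{-1}\sum_{t\in I}F_tF_t^\top-I_r\|\le1/2$.*
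3. *$\|W^\top v\|\ge\|v\|/2$ for every $v$ in the column space of $A_1$ or of $A_2$.*

*Proof.* By (A.1), $Th_j^p\ge2^ja$. If $a\ge40M$, then $n_j\le Th_j^p/(20M)$, so $5\sum_{i\le j}n_i\le Th_j^p/(2M)$. By Chebyshev's inequality, $T_l(h_j)$ falls below the last number with probability at most $4M^3/(2^ja)$. Hence Part 1 fails with probability at most $C/a$. The blocks depend only on $S$, so Assumption 2 shows that Part 2 fails with probability at most $\sum_j40M/n_j\le C/a$. Here $C$ depends only on $M$.

Now condition on $(S,F)$ satisfying Parts 1 and 2. For the block $I$ that defines $\hat U_l$, let $Z$ and $Z_0$ have the columns $x_t/\sqrt{n_0}$ and $A_lF_t/\sqrt{n_0}$. Let $E$ have the columns $\varepsilon_t/\sqrt{n_0}$. The $r$-th singular value of $Z_0$ is at least $(2M)^{-1/2}$. Moreover,
$$\|Z-Z_0\|_{op}\le Mh_0\sqrt{2r}+\|E\|_{op},\qquad \mathbb E\|E\|_{op}^4\le\frac1{n_0^2}\sum_{t,u\in I}\mathbb E(\varepsilon_t^\top\varepsilon_u)^2\le\frac M{n_0}+\frac MN .$$
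Put $\hat P_l=\hat U_l\hat U_l^\top$. As $Z_0$ has rank $r$, we have $\|(I-\hat P_l)Z\|_{op}\le\|Z-Z_0\|_{op}$. It follows that
$$\|(I-\hat P_l)P_l\|_{op}\le2\sqrt{2M}\,\|Z-Z_0\|_{op}.$$
For large $a$ and $N_0$, this is at most $1/10$ with probability as close to one as required. The matrix $W^\top\hat U_l$ is diagonal with entries at least one, and $\|W\|_{op}\le2$. A unit vector $v$ in the column space of $A_l$ therefore satisfies $\|W^\top v\|\ge0.9-0.2$. ∎

For the rest of this subsection, we condition on $S$, $F$ and the blocks labeled $0$, on the event of Lemma 1. The remaining blocks are independent. Define
$$B_l=A_l(W^\top A_l)^{-1},\quad \Theta=B_2-B_1,\quad G_l=B_l^\top B_l,\quad J=B_1^\top\Theta,\quad Q=\Theta^\top\Theta .$$
Since $W^\top B_l=I_r$, the singular values of $B_l$ lie in $[1/2,2]$.

**Lemma 2.** *$D=\operatorname{tr}\{G_2^{-1}(Q-J^\top G_1^{-1}J)\}$ and $\|\Theta\|\le10\sqrt D$.*

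*Proof.* We have $D=\operatorname{tr}\{(I-P_1)P_2\}=\|(I-P_1)\Theta G_2^{-1/2}\|^2$. This gives the formula, and also $\|(I-P_1)\Theta\|\le2\sqrt D$. Because $W^\top\Theta=0$ and $(I-B_1W^\top)B_1=0$,
$$\Theta=(I-B_1W^\top)(I-P_1)\Theta.$$
Finally, $\|I-B_1W^\top\|_{op}\le5$. ∎

Call $Y$ an *$h$-estimate* of a fixed $N\times r$ matrix $B$ if $Y=B+\beta+\zeta$, where $\mathbb E\|\beta\|\le Ch$, $\mathbb E\zeta=0$, and each column of $\zeta$ has covariance at most $C(NTh^p)^{-1}I_N$. The terms $\beta$ and $\zeta$ may be dependent.

**Lemma 3.** *$\hat B^b_{l,j}$ is an $h_j$-estimate of $B_l$. Hence $\hat\Theta^b_j$ is an $h_j$-estimate of $\Theta$.*

*Proof.* Write $h=h_j$ and $n=n_j$, and let all sums run over the block. By (A.1), $(Nn)^{-1/2}+N^{-1}\le Ch$. Put $f_t=W^\top A_lF_t$ and $y_t=(A(S_t)-A_l)F_t$. Then $x_t=B_lf_t+y_t+\varepsilon_t$ and $\|y_t\|\le Mh\|F_t\|$. Let
$$H=\frac1n\sum f_tf_t^\top,\qquad \zeta_0=\frac1n\sum\varepsilon_tf_t^\top,\qquad \mathcal R=\Psi-B_lH-\zeta_0 .$$
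Lemma 1 gives $I_r/(8M)\preceq H\preceq CI_r$. The columns of $\zeta_0$ are centered, with covariance at most $C(Nn)^{-1}I_N$. The remainder $\mathcal R$ has three parts.

- The terms containing $y_t$ have $L^2$ norm at most $Ch$, by the Cauchy–Schwarz inequality.
- The term $B_l\zeta_0^\top W$ has $L^2$ norm at most $C(Nn)^{-1/2}$.
- The term $n^{-1}\sum\varepsilon_t\varepsilon_t^\top W$ has a mean of norm at most $C/N$. By (A.3), its total variance is at most $n^{-2}\sum\mathbb E[\|\varepsilon_t\|^2\|W^\top\varepsilon_t\|^2]\le C/(Nn)$.

Thus $\mathbb E\|\mathcal R\|^2\le Ch^2$, $\mathbb E\|W^\top\Psi-H\|^2\le Ch^2$ and $\mathbb E\|\Psi\|^2\le C$.

The map $[\cdot]_c$ is the Frobenius projection on the convex set of symmetric matrices $G\succeq cI_r$. Hence $\hat H=[W^\top\Psi]_{1/(8M)}$ satisfies $\|\hat H^{-1}-H^{-1}\|\le C\|W^\top\Psi-H\|$. Take
$$\zeta=\zeta_0H^{-1},\qquad \beta=\mathcal RH^{-1}+\Psi(\hat H^{-1}-H^{-1}).$$
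The Cauchy–Schwarz inequality gives $\mathbb E\|\beta\|\le Ch$. ∎

**Lemma 4.** *Let $h\ge\delta$, $q\ge1$ and $\bar h=hq^{(K-1)/2}$. For $k=1,\dots,K$, let $Y_k$ and $Y'_k$ be $hq^{k-1}$-estimates of $B$ and $B'$, all $2K$ of them independent. Then, with $C$ independent of $K$ and $q$,*
$$\mathbb E\|\mathcal Q(Y,Y')-B^\top B'\|\le C\big\{(\|B\|+\|B'\|)h+Kq\bar h^2+\sqrt K\,\nu^{p+2}\bar h^{-p}\big\}.$$

*Proof.* Let $E_k=Y_k-B=\beta_k+\zeta_k$, and define $E'_k$ similarly. The sums in (2) telescope:
$$\mathcal Q(Y,Y')-B^\top B'=E_1^\top B'+B^\top E'_1+\mathcal Q(E,E').$$
By (A.1), $\mathbb E\|V^\top\zeta_k\|\le C\|V\|hq^{k-1}$ for every fixed $V$. This bounds the linear terms.

The last term has $2K-1$ summands, and in each the product of the two bandwidths is $\bar h^2$ or $q\bar h^2$. By independence, each product $\beta_k^\top\beta'_{k'}$, $\beta_k^\top\zeta'_{k'}$ or $\zeta_k^\top\beta'_{k'}$ has expected norm at most $Cq\bar h^2$.

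The products $\zeta_k^\top\zeta'_{k'}$ are centered, and they are uncorrelated for distinct pairs $(k,k')$. The variance of an entry is the trace of a product of two covariance matrices. It is at most $CN(NT\bar h^p)^{-2}=C\nu^{2p+4}\bar h^{-2p}$. Summing the variances completes the proof. ∎

**Proof of Theorem 1.** Put $d=\|\Theta\|$, which is bounded by a constant.

*Step 1: Reduction to $Q$.* By (A.1), $\nu^{p+2}h_0^{-p}=N^{-1/2}(Th_0^p)^{-1}\le h_0$. Apply Lemma 4 with $K=q=1$, and then Markov's inequality. With probability at least $1-\alpha/6$, the errors of $\hat G_1$, $\hat G_2$ and $\hat J$ are at most $C\delta$. The inverses of $G_l$ and $\hat G_l$ have operator norm at most $4$, while $\|J\|\le2d$ and $\|Q\|\le d^2$. Lemma 2 then gives
$$|\hat D-D|\le C\big(\|\hat Q-Q\|+d\delta+\delta^2\big).\tag{A.4}$$

*Step 2: Fixed $L\le\bar L$.* The function $j(L)$ is nonincreasing, so $j(L)\ge L$. We have $\nu_L\le h_{j(L)}\le\max(h_0,2\nu_L)$, and $h_{j(L)}\le2\nu_L$ if $L\ge1$. By (A.2), the largest bandwidth used is at most
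$$h_{j(L)}^2/h_0\le\max(h_0,4\nu^2/\delta)\le1/3.$$
Thus the required blocks exist. Let $\hat Q_L$ be the estimator for this $L$. Lemma 4, with $K=2L+1$, $q=2$ and $\bar h=h_{j(L)}$, yields
$$\mathbb E\|\hat Q_L-Q\|\le C\big\{d\,h_{j(L)-L}+\delta^2+(L+1)^\gamma\nu^2\big\}.\tag{A.5}$$
Here $h_{j(L)-L}\le\max(h_0,2^{1-L}\nu)$.

For $L=\bar L$, we have $j(\bar L+1)\le\bar L$ and $\nu_{\bar L}\le2\nu_{\bar L+1}$. Hence $j(\bar L)\le\bar L+1$, and $h_{j(\bar L)-\bar L}\le2h_0$.

*Step 3: The choice of $L$.* The bound (A.5) with $L=0$ also applies to $\tilde Q$. With probability at least $1-\alpha/6$, therefore, $\|\tilde Q-Q\|\le C(d\omega+\omega^2)$. Since $d^2/\sqrt r\le\|Q\|\le d^2$, on this event
$$1+\|\tilde Q\|/\omega^2\asymp1+d^2/\omega^2.$$
It follows that $\hat L+1\le C\log(3+d^2/\nu^2)$, and that either $\hat L=\bar L$ or $2^{\hat L}\ge cd/\omega$. In both cases, $d\,h_{j(\hat L)-\hat L}\le C(d\delta+\omega^2)$.

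The index $\hat L$ is independent of blocks 3 and 4, so (A.5) holds conditionally on it. Outside a further event of probability $\alpha/6$, we obtain $\|\hat Q-Q\|\le C\psi(d^2)$. The theorem follows from (A.4), Lemma 1 and $d^2\le100D$. ∎

**Proof of Corollary 1.** Coverage and level follow from Theorem 1. The function $\psi$ is positive, increasing and concave, hence subadditive. If $y$ and $y+z$ belong to $\mathcal I$ with $z\ge0$, then (A.2) gives
$$z\le C\{2\psi(y)+\psi(z)\}\le C\{\psi(y)+\omega\sqrt z+\omega^2\}.$$
As $\omega^2\le2\psi(y)$, this implies $z\le C'\psi(y)$. Apply this with $D$ as one of the two points to obtain the diameter and the power. ∎

### A.2 Proof of the Lower Bound

**Lemma 5.** *Let $w_j,w'_j\in\mathbb R^n$ and $\sigma_j,\sigma'_j\ge0$, for $0\le j\le L$, satisfy*
$$\Big\|\sum_j(y_jw_j+y'_jw'_j)\Big\|^2\le\sum_j(\sigma_j^2y_j^2+\sigma_j'^2y_j'^2)\quad\text{for all real }y_j,y'_j.$$
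*Let $\xi_{ij}$ be independent uniform signs. Let $\mathbb P_\pm$ be the law of the $m$ vectors $\sum_j\xi_{ij}(w_j\pm w'_j)$, $i\le m$, observed with independent standard Gaussian noise. Their total variation distance satisfies*
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)^2\le\exp\Big(4m\sum_j\sigma_j^2\sigma_j'^2\Big)-1 .$$
*For $L=0$, one may take $\sigma_0^2=2\|w_0\|^2$ and $\sigma_0'^2=2\|w'_0\|^2$.*

*Proof.* The matrix with columns $w_j,w'_j$ equals $V\operatorname{diag}(\sigma_j,\sigma'_j)$ for some $V$ with $\|V\|_{op}\le1$. Suppose we observe instead $Z_{ij}\sim N(\sigma_j\xi_{ij},1)$ and $Z'_{ij}\sim N(\pm\sigma'_j\xi_{ij},1)$, independent given the signs. Multiplying by $V$ and adding $N(0,I-VV^\top)$ noise reproduces the original observations. It therefore suffices to treat $(Z,Z')$.

Let $\mathbb P_0$ be the law under which $Z_{ij}$ and $Z'_{ij}$ have independent signs. The addition formula for $\cosh$ gives the likelihood ratios
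$$\prod_{i,j}\big(1\pm\tanh(\sigma_jZ_{ij})\tanh(\sigma'_jZ'_{ij})\big).$$
Under $\mathbb P_0$, the hyperbolic tangents are independent and centered, and
$$\mathbb E_0\tanh^2(\sigma_jZ_{ij})\le\min\{1,\sigma_j^2(1+\sigma_j^2)\}\le2\sigma_j^2.$$
Both chi-square divergences from $\mathbb P_0$ are therefore at most $\exp(4m\sum_j\sigma_j^2\sigma_j'^2)-1$. Now use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and the triangle inequality. ∎

**A family of loadings.** Let $m=\lfloor N/(r+2)\rfloor$. Let $u_1,\dots,u_r,v,v'\in\mathbb R^N$ be the indicators of disjoint groups of $m$ units. Put $\phi(s)=\min\{1,(2-4|s-s_1|)_+\}$. Unless stated otherwise, we take $\Sigma_e=I_N$ and
$$\Lambda(s)=\big[\,u_1+\sqrt{z_0}\,\phi(s)v'+g(s),\ u_2,\dots,u_r\,\big].\tag{A.6}$$
Here $0\le z_0\le1$, and $g(s)$ is supported on the group $v$. Its coordinates $g_i$ will be 5-Lipschitz, bounded by $2$ and zero for $|s-s_1|\ge1/2$. Assumption 3 then holds, and
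$$D=\frac z{1+z},\qquad z=z_0+\frac1m\sum_ig_i(s_1)^2.\tag{A.7}$$
For $z\le2$, the derivative of this map lies in $[1/9,1]$. Below, $\kappa>0$ is a sufficiently small constant.

**Proof of Theorem 2.** Put $d^2=\Delta/(1-\Delta)$, so that $\Delta\le d^2\le\min(2\Delta,1)$. For large $N_0$, we have $\psi(\Delta)\le1$.

For each term of $\psi$, we construct two priors whose induced laws have total variation distance at most $1/4$. With probability at least $0.99$, the first has $z\le d^2$. With the same probability, the second has $z-d^2$ between a constant multiple of that term and $\psi(\Delta)$. The errors of any test then sum to at least $1-1/4-0.02$. By (A.7), it remains to choose the largest term.

*Step 1: The terms $(NT)^{-1/(p+2)}$ and $T^{-1/p}$ of $\delta$.* Take $z_0=0$. Compare $g_i=d\phi$ with $g_i(s)=d\phi(s)+(h-|s-s_1|)_+$. The values of $z$ are $d^2$ and $d^2+2dh+h^2$.

If $h=\kappa(NT)^{-1/(p+2)}$, the Kullback–Leibler divergence between the laws of $(S,F,X)$ is at most $mh^2\,\mathbb ET_1(h)/2\le M\kappa^{p+2}$. Pinsker's inequality applies. If $h=\kappa T^{-1/p}$, the total variation distance is at most $\mathbb P(T_1(h)>0)\le M\kappa^p$.

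*Step 2: The term $N^{-1}$ of $\delta$.* This term is dominated when $T\le N^{p+1}$, so assume $r\ge2$. For $\eta\in\{0,\kappa/N\}$, replace (A.6) by
$$\Lambda(s)=\big[\,u_1-\eta v,\ u_2+\phi(s)(u_1+dv),\ u_3,\dots,u_r\,\big],$$
$$\Sigma_e=I_N+u_1u_1^\top-(u_1-\eta v)(u_1-\eta v)^\top.$$
The entries of $\Sigma_e-I_N$ are at most $\eta$ in absolute value. The rows in the first $r$ groups give $\Lambda(s)^\top\Lambda(s)\succeq(m/3)I_r$. Hence both models lie in $\mathcal G$.

The matrix $\Lambda(s)\Lambda(s)^\top+\Sigma_e$ does not depend on $\eta$, so the observations have the same law. The two loading spaces share $u_1-\eta v,u_3,\dots,u_r$. They are completed by $u_2+(d+\eta)v$ at $s_1$ and by $u_2$ at $s_2$. Thus $D=z/(1+z)$ with $z=(d+\eta)^2/(1+\eta^2)$, and
$$(d\eta+\eta^2)/2\le z-d^2\le2d\eta+\eta^2.$$

Steps 1 and 2 give a gap of order $d\delta+\delta^2$. By (A.2), this proves the testing bound if $\nu<\delta$. Assume from now on that $\nu\ge\delta$.

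*Step 3: Priors for the logarithmic term.* Let $L\ge0$ be the largest integer with
$$4^L\le\min\{\max(d/\nu,1),\ \nu/\delta\}.$$
For $|j|\le L$, put
$$\ell_j=2^j\nu_L,\qquad \varphi_j(s)=\min\{\ell_j/2,\ (\ell_j-|s-s_1|)_+\}.$$
Then $\ell_{-L}\ge4^{-L}\nu\ge\delta$ and $\ell_L\le\nu^2/\delta\le1/2$. With independent uniform signs $\xi_{ij}$, the two priors are
$$g_i=\kappa\sum_{j=0}^L\xi_{ij}(\varphi_j\pm\varphi_{-j}).$$
As a function of $|s-s_1|$, $\varphi_j$ varies only on $[\ell_j/2,\ell_j]$. These intervals have disjoint interiors, so $g_i$ is $2\kappa$-Lipschitz. Also, $|g_i|\le2\kappa\ell_L$.

The variable $y=m^{-1}\sum_ig_i(s_1)^2$ has mean $\mu\pm\tau$, where
$$\mu=\frac{\kappa^2}4\sum_{j=0}^L(\ell_j^2+\ell_{-j}^2),\qquad \tau=\frac{\kappa^2}2(L+1)\nu_L^2=\frac{\kappa^2}2(L+1)^\gamma\nu^2 .$$
For small $\kappa$, we have $2\tau\le\psi(\Delta)$.

If $L=0$, then $y$ equals $0$ or $2\tau$, and we take $z_0=d^2$.

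If $L\ge1$, then $\tau\le\mu\le\ell_L^2\le d^2$, and we take $z_0=d^2-\mu+\tau/2$. By (A.2), the standard deviation of $y$ is at most
$$4\kappa^2\ell_L^2/\sqrt m\le8\tau4^L/\sqrt m\le C\tau N^{-1/3}.$$
Hence $y$ is within $\tau/2$ of its mean with probability at least $0.99$. On this event, $z\le d^2$ under the minus sign, and $z\in[d^2+\tau,d^2+2\tau]$ under the plus sign.

*Step 4: The priors cannot be distinguished.* The sum $\sum_tF_{1t}^2\mathbf 1\{|S_t-s_1|\le\ell_j\}$ has mean at most $MT\ell_j^p$ and variance at most $3MT\ell_j^p$. Moreover, $T\ell_j^p\ge2^{j+L}$. By Chebyshev's inequality and a union bound, with probability at least $0.99$ this sum is at most $CT\ell_j^p$ for all $|j|\le L$.

Condition on such $(S,F)$. Only the series in the group $v$ distinguish the priors. They have the form in Lemma 5, with $w_j=(\kappa\varphi_j(S_t)F_{1t})_{t\le T}$ and $w'_j=w_{-j}$. For $|j|,|k|\le L$,
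$$|w_j^\top w_k|\le C\kappa^2T\ell_j\ell_k\min(\ell_j,\ell_k)^p=C\kappa^2T(\ell_j\ell_k)^{1+p/2}\,2^{-p|j-k|/2}.$$
The matrix $(2^{-p|j-k|/2})$ has bounded row sums, also when the index $0$ is listed twice. So the hypothesis of Lemma 5 holds with $\sigma_j^2=C\kappa^2T\ell_j^{p+2}$ and $\sigma'_j=\sigma_{-j}$. Then
$$m\sum_{j=0}^L\sigma_j^2\sigma_j'^2\le C\kappa^4NT^2(L+1)\nu_L^{2p+4}=C\kappa^4 .$$
For small $\kappa$, the laws of $(S,F,X)$ have total variation distance at most $1/4$.

*Step 5: Comparison with $\psi$.* If $d/\nu\le\nu/\delta$, then $\log(3+d^2/\nu^2)\le C(L+1)$. Otherwise,
$$\log(3+d^2/\nu^2)\le\log(3+\nu^2/\delta^2)+\log(1+d^2\delta^2/\nu^4)\le C(L+1)+d\delta/\nu^2.$$
In both cases, $\psi(\Delta)\le C\{d\delta+\delta^2+(L+1)^\gamma\nu^2\}$. One of our constructions thus has a gap of order $\psi(\Delta)$, which proves the testing bound. The estimation bound follows by considering the test that rejects when $\tilde D\ge\Delta+c\psi(\Delta)/2$. ∎

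### A.3 Proof for Finitely Many Kernels

In this subsection, $d=\sqrt\Delta$ and $\nu^6=(NT^2)^{-1}$. For Parts 1 and 2, we use (A.6) with $z_0=0$. It suffices to give two priors with three properties:

- $z$ is constant and at most $\Delta$ under each;
- the two values of $z$ differ by the stated order;
- the laws of the retained data have total variation distance at most $1/2$.

**Proof of Theorem 3.1.** First, let $R\le1/4$ satisfy $Rh\le\nu^3$. Take $g_i=\kappa\sqrt R\,\xi_i(\phi\pm\phi)$, so that $z$ equals $0$ or $4\kappa^2R$. The loadings in the window at $s_2$ agree under the two priors.

By Markov's inequality, $\sum_tF_t^2\mathbf 1\{|S_t|\le h\}\le CTh$ with probability at least $0.99$. Given such $(S,F)$, Lemma 5 applies with $L=0$ and
$$m\sigma_0^2\sigma_0'^2\le C\kappa^4NT^2(Rh)^2\le C\kappa^4.$$
So the two windows cannot distinguish the priors, even if $S$ and $F$ are revealed. This is the fact used in Section 6.

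Now take $R=R_1(\Delta)\le\Delta$ and $h^*=\nu^3/R=R/d$. The preceding argument settles the case $h\le h^*$.

For $h>h^*$, let $\chi$ be the piecewise linear function through $(0,1)$, $(1/2,0)$, $(3/4,-1)$ and $(1,0)$, extended by zero beyond $1$. Compare
$$g_i(s)=\tfrac12\{d\phi(s)\pm h^*\chi(|s|/h^*)\}.$$
The values $z=(d\pm h^*)^2/4$ are at most $\Delta$ and differ by $R$. If $U$ is uniform on $[0,1]$, then $\chi(U)$ is uniform on $[-1,1]$. Also, $\phi=1$ on the window at $s_1$. The law of $g(S_t)$ within each window is therefore the same for both signs, and so is the law of the retained data. ∎

**Proof of Theorem 3.2.** We may assume that the weights vanish on the dates with $|S_t-s_1|\ge1/2$. Those dates carry no information about $g$. Let $\Pi$ be the orthogonal projection of $\mathbb R^T$ on the span of the $K$ weight vectors. The smoothers are functions of the projections $\Pi(X_{it})_{t\le T}$.

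Put $R=R_K(\Delta)$, $q=(R/\nu^2)^3\ge1$ and $\ell_j=dq^{j-K}$ for $j=0,\dots,K$. Then $\ell_j\ell_{K-j}=R$. Define
$$f_j(s)=(1-|s-s_1|/\ell_j)_+,\qquad y_j=\Pi\,(f_j(S_t)F_t)_{t\le T}.$$
We have $\|y_j\|^2\le MT\ell_j$. These $K+1$ vectors lie in a space of dimension at most $K$, so $\sum_jc_jy_j=0$ for some nonzero $(c_j)$.

Choose $k$ to maximize $3^j|c_j|$, and rescale so that $c_k=1$. Then $|c_j|\le3^{k-j}$ for all $j$. The function $f=\sum_{j\ge k}c_jf_j$ has $f(s_1)\in[1/2,3/2]$ and Lipschitz constant at most $3/(2\ell_k)$. It is nearly invisible to the smoothers:
$$\big\|\Pi\,(f(S_t)F_t)_t\big\|^2=\Big\|\sum_{j<k}c_jy_j\Big\|^2\le CT\ell_k/q .$$

Take $g_i=\kappa\xi_i(\ell_kf\pm\ell_{K-k}f_{K-k})$. The values $z=\kappa^2(\ell_kf(s_1)\pm\ell_{K-k})^2$ are at most $\Delta$ and differ by at least $2\kappa^2R$. Lemma 5 applies on the range of $\Pi$, with $L=0$ and
$$m\sigma_0^2\sigma_0'^2\le C\kappa^4NT^2(\ell_k\ell_{K-k})^3/q=C\kappa^4NT^2\nu^6=C\kappa^4.$$
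A small $\kappa$ completes the proof. ∎

**Proof of Theorem 3.3.** Put $R=R_K(\Delta)$, $h=\max(R/d,h_0)$ and $q=\max\{1,(d/h)^{1/K}\}$. With $\bar h$ as in Lemma 4, we have $q\bar h^2=\max(h^2,dh)$. Since $R\le d^2$,
$$R\le q\bar h^2\le R+dh_0+h_0^2 .$$
Also, $q\le(d^2/R)^{1/K}=(R/\nu^2)^3$. Hence $\bar h^2\ge\nu^6/R^2$, that is, $\nu^3/\bar h\le R$.

Round $h$ down to the grid and $q$ down to a power of two, and use a single bandwidth if $q<2$. This changes the bounds by factors that depend only on $K$. The largest bandwidth is at most $\max(\nu,h_0,d/2)\le1/3$, so the blocks exist. Lemmas 2 and 4 give
$$\mathbb E\|\hat Q-Q\|\le C(R+d\delta+\delta^2).$$
The claim follows from Markov's inequality, (A.4) and Lemma 1. ∎
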